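# Mass Volume Curves in Polynomial Time: Anomaly Ranking Is Equivalent to Certifying Uniform Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mass Volume (MV) curve measures the quality of an anomaly scoring function. Methods that provably optimize it call a solver for minimum volume problems, which is seldom available in high dimension. This paper characterizes when the curve can be optimized efficiently. A *certificate* for a class $\mathcal G$ of sets is any algorithm that bounds from above, on every list of points, the largest excess of frequency over volume in $\mathcal G$. Suppose that its mean output on $n$ uniform points is $\epsilon$. We show that polynomially many calls to it, and $3n$ observations from an arbitrary distribution, yield one scoring function whose MV curve is within $2\epsilon+O(\sqrt{\log n/n})$ of the best sets of $\mathcal G$, at all levels at once. Conversely, any method for learning a single minimum volume set yields a certificate. The two tasks therefore have the same tradeoff between time and sample size, up to dimension-free factors in the sample size. Both are polynomially equivalent to testing uniformity. For boxes in $[0,1]^d$, polynomial time procedures can rank from $d^{O(\log(1/\epsilon))}$ observations, and need $d^{\Omega(\log(1/\epsilon))}$ under a standard hypothesis on random $k$-SAT.

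## 1 Introduction

An anomaly scoring function orders observations from the most ordinary to the most unusual, and it has to be learned without labels. Clémençon and Thomas (2017) proposed to assess it by its MV curve, which plots the volume of its level sets against their probability. A good scoring function is then one whose level sets are all close to *minimum volume sets* (Polonik, 1997; Scott and Nowak, 2006).

Their A-Rank algorithm overlays exact solutions of empirical minimum volume problems over a class $\mathcal G$. They name the absence of scalable solvers for these problems as the main obstacle to its use. One can instead classify the data against simulated uniform points (Steinwart et al., 2005; Clémençon and Robbiano, 2014), but this transfers the difficulty to agnostic supervised learning. Approximation algorithms exist for particular classes, such as balls (Gao et al., 2025). Hardness of the empirical problem does not settle the matter, because the level sets of a scoring function need not belong to $\mathcal G$. The question addressed here is the general one: *for which classes can anomalies be ranked in a given running time, and from how many observations?*

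The answer involves no data. Draw $n$ uniform points, and try to certify that no member of $\mathcal G$ contains many more of them than its volume predicts. We prove that any algorithm that does this can be turned into a ranking procedure that uses $O(n)$ observations and is valid for every distribution (Theorem 1). The algorithm is used as a black box, and need not be convex, monotone or stable. The converse holds with a loss that depends only on the accuracy. Even a goodness-of-fit test, which only answers yes or no, can be turned into a ranking procedure, at the unavoidable price of squaring the sample size (Theorem 2).

The closest earlier work concerns supervised learning. That learning implies the refutation of random instances underlies the hardness results of Daniely et al. (2013) and Daniely and Shalev-Shwartz (2016). Vadhan (2017) and Kothari and Livni (2018) proved converses, and Gollakota et al. (2023) carried them over to the testable learning model of Rubinfeld and Vasilyan (2023). These converses extract a weak learner by a hybrid argument and then boost it. In Kothari and Livni (2018), a refuter for $n$ examples gives a learner that uses on the order of $n^3$. Such a loss erases polynomial thresholds in the dimension, and Theorem 1 avoids it. Bun et al. (2026) and Stavropoulos (2026) relate goodness-of-fit tests to learning, but their reductions from a test also require an agnostic learner, and the former use membership queries. Corollary 2 requires neither.

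Our algorithm borrows three ideas:

- Completing a sequence by random playouts (Cover, 1965; Rakhlin et al., 2012; Haghtalab et al., 2022).
- Defensive forecasting (Vovk et al., 2005).
- The fact that a calibrated forecast whose residuals are uncorrelated with a class competes with that class at all thresholds (Gopalan et al., 2023; Okoroafor et al., 2025; see also Gibbs and Tibshirani, 2025).

The step that we believe to be new is to run the certificate on a *censored* sequence, which the forecaster keeps certifiable. It resembles the relabeling used in agnostic boosting (Kalai and Kanade, 2009), but it takes a single pass.

Section 2 sets out the framework and Section 3 defines the tasks to be compared. Section 4 describes the algorithm and its performance. Section 5 states the equivalence, and Section 6 applies it to two classes. Proofs are given in the Appendix.

## 2 Background and Preliminaries

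### 2.1 Framework and Notations

The observations are i.i.d. with an unknown distribution $F$ on a measurable space $\mathcal X$. Nothing is assumed about $F$. Volumes are given by a known measure $\lambda$, and $\mathcal G$ is a class of measurable sets containing $\emptyset$. The following assumptions hold throughout.

**(A1)** $\lambda(\mathcal X)=L$ is a positive integer, and $\lambda(G)\le 1$ for all $G\in\mathcal G$.

**(A2)** One can draw points from $\pi=\lambda/L$. Such points are called *uniform*.

When $L=1$, as for Lebesgue measure on $[0,1]^d$, (A1) puts no restriction on $\mathcal G$. A larger $L$ is a change of unit, suited to sets that fill at most a fraction $1/L$ of the space.

We write $\mu(f)=\int f\,d\mu$. The letters $C$ and $c$ denote positive absolute constants. Elementary operations on real numbers and random draws have unit cost. A learned set or function is a program, and running times bound both its construction and each of its evaluations.

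### 2.2 Minimum Volume Sets and the MV Curve

As in the Neyman–Pearson lemma, we allow randomization. A *randomized set* is a measurable $\Omega\subset\mathcal X\times[0,1]$. Membership of a point $x$ is decided with an independent uniform $u\in[0,1]$, and $F(\Omega)$ and $\lambda(\Omega)$ are defined accordingly. Remark 2 removes the randomization for Lebesgue measure.

**Definition 1** (Scoring function). A scoring function is a measurable map $s:\mathcal X\times[0,1]\to\mathbb R_+$ with finitely many values. Its level sets are $\Omega_{s,t}=\{s\ge t\}$.

The MV curve of $s$, in its left-continuous version, and the MV curve of the class are
$$
\mathrm{MV}_s(\alpha)=\min\{\lambda(\Omega_{s,t}):F(\Omega_{s,t})\ge\alpha\},\qquad
\mathrm{MV}_{\mathcal G}(\alpha)=\inf\{\lambda(G):G\in\mathcal G,\ F(G)\ge\alpha\}.
$$

**Definition 2** (Regret). The regret of $s$ is
$$
\rho(s)=\sup_{G\in\mathcal G}\,\min_t\,\max\{F(G)-F(\Omega_{s,t}),\ \lambda(\Omega_{s,t})-\lambda(G)\}\in[0,1].
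$$

With $\rho=\rho(s)$, we have $\mathrm{MV}_s(\alpha-\rho)\le \mathrm{MV}_{\mathcal G}(\alpha)+\rho$ for all $\alpha$. The competing sets need not be nested.

In the setting of Clémençon and Thomas (2017), $\mathcal G$ contains the density level sets up to some mass $\beta<1$. The optimal curve $\mathrm{MV}^*$ has slope at most $1/Q^*(\beta)$ on $[0,\beta]$, where $Q^*(\beta)$ is the corresponding density level. The regret then controls their sup norm loss:
$$
\sup_{0\le\alpha\le\beta-\rho}\{\mathrm{MV}_s(\alpha)-\mathrm{MV}^*(\alpha)\}\le\rho\,\bigl(1+1/Q^*(\beta)\bigr).
$$

## 3 Ranking, Testing and Certifying

### 3.1 Three Statistical Tasks

**Definition 3** (Rankers, set learners and tests).

- An *$\epsilon$-ranker* outputs, for every $F$, a scoring function with $\rho(s)\le\epsilon$ with probability at least $3/4$.
- An *$\epsilon$-set learner* is also given $\alpha\in[0,1]$. For every $F$ with $\mathrm{MV}_{\mathcal G}(\alpha)<\infty$, it outputs with probability at least $1/2$ a randomized set with $F(\Omega)\ge\alpha-\epsilon$ and $\lambda(\Omega)\le\mathrm{MV}_{\mathcal G}(\alpha)+\epsilon$.
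- For $L=1$, an *$\epsilon$-test* rejects with probability at most $1/4$ if $F=\lambda$, and with probability at least $3/4$ if $\sup_G\{F(G)-\lambda(G)\}>\epsilon$.

The last task appears much weaker than the others. A test does not locate any set, and it may reject for reasons unrelated to $\mathcal G$.

### 3.2 Certificates

Let $N=nL$, so that a set $G$ receives $n\lambda(G)$ out of $N$ uniform points on average. The *discrepancy* of $w\in\mathcal X^N$ is
$$
D(w)=\sup_{G\in\mathcal G}\Bigl\{\frac1n\sum_{i=1}^N\mathbb 1_G(w_i)-\lambda(G)\Bigr\}.
$$

**Definition 4** (Certificate). A certificate of size $n$ is an algorithm $\Phi(w,\omega)\in[0,2]$, with random seed $\omega$, such that
$$
\bar\Phi(w):=\mathbb E_\omega\Phi(w,\omega)\ \ge\ \min\{1,D(w)\}\qquad\text{for every }w\in\mathcal X^N .
$$
Its *value* is $\mathrm{val}(\Phi)=\mathbb E\,\bar\Phi(Z_1,\dots,Z_N)$, where the $Z_i$ are independent uniform points. It is an *$\epsilon$-certificate* if $\mathrm{val}(\Phi)\le\epsilon$.

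A typical certificate checks a spectral or moment condition which implies $D(w)\le\epsilon$. It returns $\epsilon$ if the check succeeds and $1$ otherwise. Its value can be estimated by simulation before any data are collected.

## 4 The C-Rank Algorithm

### 4.1 Forecasting with a Censored Sequence

Suppose that $\bar\Phi$ moved by at most $1/n$ when one point is changed. The influence of a point on the certificate could then serve directly as its score, as in Cover's prediction rule. A general certificate has no such stability. On real data it may return $1$ at once and reveal nothing more.

C-Rank therefore feeds the certificate a modified sequence. It mixes the observations with uniform points, and forecasts the probability $p$ that each point is an observation. With probability $p$, it then replaces the point by a fresh uniform one. A perfect forecast would make the resulting sequence exactly uniform. C-Rank ensures only that the sequence remains certifiable and that the forecasts are calibrated.

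Let $n\ge2$, and set $m=\lceil\sqrt n\rceil$, $\eta=\frac12\sqrt{\log n/n}$ and $K=(2nN)^2$. Define on $[0,1]$
$$
\phi_j(p)=\min\{1,\max\{0,mp-j\}\}\quad(-1\le j\le m),\qquad
\mathcal T=\{-\phi_j,\ 1-\phi_j:\ -1\le j\le m\}.
$$
Since $\phi_{-1}=1$ and $\phi_m=0$, the family $\mathcal T$ contains the constants $0$ and $-1$.

**Algorithm 1** (C-Rank).

*Stage 1.* Set $\Sigma_0(\tau)=0$ for $\tau\in\mathcal T$. For $i=1,\dots,N$:

1. Draw and store $K$ independent playouts $(Z^k_i,\dots,Z^k_N,\omega^k)$, each made of fresh uniform points and a seed. With $W_{<i}=(W_1,\dots,W_{i-1})$, let
$$
\widehat\psi_i(x)=\frac1K\sum_{k=1}^K\bigl[\Phi(W_{<i},x,Z^k_{>i},\omega^k)-\Phi(W_{<i},Z_i^k,Z^k_{>i},\omega^k)\bigr].
$$
2. Let $a_i$ be the probability vector on $\mathcal T$ proportional to $\exp(\eta\Sigma_{i-1}(\tau))$. With the convention $\inf\emptyset=1$, set
$$
S_i(x,p)=n\widehat\psi_i(x)+\sum_{\tau\in\mathcal T}a_i(\tau)\tau(p),\qquad p_i(x)=\inf\{p\in[0,1]:S_i(x,p)\le0\}.
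$$
3. With probability $1/(L+1)$, let $Y_i=1$ and let $U_i$ be a new observation. Otherwise let $Y_i=0$ and let $U_i$ be a uniform point.
4. Set $P_i=p_i(U_i)$, $r_i=Y_i-P_i$ and $\Sigma_i(\tau)=\Sigma_{i-1}(\tau)+r_i\tau(P_i)$.
5. With probability $1-P_i$, let $W_i=U_i$. Otherwise let $W_i$ be a fresh uniform point.

If this stage requests more than $2n$ observations, stop and output a constant. Otherwise set $g_j=N^{-1}\sum_i\phi_j\circ p_i$ for $0\le j\le m$, so that $g_0\ge\dots\ge g_m=0$.

*Stage 2.* Let $\widehat F$ be the empirical distribution of $n$ new observations. Let $\widehat\lambda$ be $L$ times the empirical distribution of $nL^2$ uniform points. Let $\Gamma$ be the least concave majorant, on $[0,\widehat\lambda(g_0)]$, of the points $(\widehat\lambda(g_j),\widehat F(g_j))$.

Attach to each knot of $\Gamma$ a function $g_j$ that produces it, and interpolate linearly between knots. This gives functions $h_v$ with $\widehat\lambda(h_v)=v$ and $\widehat F(h_v)=\Gamma(v)$. Keep $h_v$ constant in $v$ beyond $\widehat\lambda(g_0)$.

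*Output:* $\widehat s(x,u)=\sum_{l=0}^{mL}\mathbb 1\{u<h_{l/m}(x)\}$.

The function $S_i(x,\cdot)$ is piecewise linear, so $p_i(x)$ is computed exactly. The algorithm computes no exact volume, and it has access to $\mathcal G$ only through $\Phi$.

### 4.2 Performance Bound

**Theorem 1** (From a certificate to a ranking). *Let $\Phi$ be a certificate of size $n\ge2$. C-Rank uses at most $3n$ observations. Its number of calls to $\Phi$ and of other operations is polynomial in $nL$. For every distribution $F$,*
$$
\mathbb E\,\rho(\widehat s)\ \le\ 2\,\mathrm{val}(\Phi)+C\sqrt{\frac{\log n}{n}} .
$$

The constant does not depend on $\mathcal X$, $\mathcal G$, $F$ or $L$. In the reduction itself, small volumes thus cost simulation time but no additional observations.

**Remark 1** (Unlimited time). For a countable class one may take $\Phi=\min\{1,D\}$. The bound then involves only the expected discrepancy of uniform points, whatever the complexity of $\mathcal G$ under $F$.

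**Remark 2** (Deterministic scores). Let $\lambda$ be Lebesgue measure on $[0,1]^d$. Cut the space into cubes $B$ of volume at most $n^{-2}$. On each cube use a single uniform variable $u_B$, drawn when first needed. Give the top score to the cubes hit by $n$ further observations. These cubes have total volume at most $1/n$. The sum of $F(B)^2$ over the other cubes has mean $\sum_BF(B)^2(1-F(B))^n\le1/n$. Hoeffding's inequality in the $u_B$, applied to the $m+1$ level sets, shows that the expected regret grows by at most $C\sqrt{\log n/n}$.

**Remark 3** (Arbitrary sequences). Let $L=1$, fix any points $x_1,\dots,x_n$, and take $U_i=x_i$ when $Y_i=1$. The nested functions $f_{ij}=\phi_j\circ p_i$ are available before $x_i$ is seen. The proof of Lemma 3 applies with $\delta_{x_i}$ in place of $F$ in round $i$. With $\theta_j=j/m$, it gives
$$
\mathbb E\max_{0\le j\le m}\sup_{G\in\mathcal G}\frac1n\sum_{i=1}^n\bigl[(1-\theta_j)(\mathbb 1_G-f_{ij})(x_i)-\theta_j\lambda(\mathbb 1_G-f_{ij})\bigr]\le2\,\mathrm{val}(\Phi)+C\sqrt{\frac{\log n}n}.
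$$

## 5 Equivalence of the Four Tasks

### 5.1 Reductions

In this section $L=1$.

**Theorem 2** (Equivalence). *Let $0<\epsilon\le1/4$ and $\ell=\log(1/\epsilon)$.*

1. *An $\epsilon$-certificate of size $n$ yields a $C\epsilon$-ranker using $C(n+\ell/\epsilon^2)$ observations.*
2. *An $\epsilon$-ranker using $n$ observations yields a $3\epsilon$-set learner using $n+C/\epsilon^2$ observations.*
3. *An $\epsilon$-set learner using $n$ observations yields a $C\epsilon$-certificate of size $\lceil n/\epsilon+\ell/\epsilon^2\rceil$.*
4. *An $\epsilon$-test using $n$ observations yields a $4\epsilon$-certificate of size at most $Cn^2\ell$.*
5. *An $\epsilon$-certificate of size $n$ yields a $3\epsilon$-test using $Cn/\epsilon$ observations.*

*Each reduction multiplies the running time by at most a fixed polynomial in $n$ and $1/\epsilon$.*

The substance lies in assertion 1. Assertion 3 is a hold-out argument as in Kothari and Livni (2018). Assertion 4 is a birthday argument as in Gollakota et al. (2023) and Bun et al. (2026). Composing the reductions gives the following characterization.

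**Corollary 1** (Efficient anomaly ranking). *Consider a sequence of problems $(\mathcal X_d,\lambda_d,\mathcal G_d)$.*

1. *If one of the four tasks can be solved in time polynomial in $d$ and $1/\epsilon$, then all four can.*
2. *Let $T(d)\ge n(d)\ge2$. The statement "for every fixed $\epsilon$, accuracy $\epsilon$ is attainable with $O(n(d))$ points in time $T(d)^{O(1)}$" holds either for all of ranking, set learning and certifying, or for none of them.*

In particular, learning the whole MV curve is no harder than solving the minimum volume set problem at a prescribed level.

**Remark 4** (The square is necessary). Let $\mathcal G$ consist of all subsets of a set of $q$ equally weighted points, and fix a small $\epsilon$. Then $O(\sqrt q)$ observations suffice for testing (Paninski, 2008). But $D(w)\ge1-n/q$ for every $w\in\mathcal X^n$, so certificates, and hence rankers, need on the order of $q$ points.

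### 5.2 Connections with Supervised Learning

An *identity tester* (Bun et al., 2026) is an $\epsilon$-test that rejects whenever $\sup_G|F(G)-\lambda(G)|>\epsilon$.

A *testable learner* with accuracy $\epsilon$ receives labeled examples from an arbitrary distribution. With probability at least $2/3$, it either rejects or outputs a classifier whose error exceeds that of the best $\mathbb 1_G$ by at most $\epsilon$. It rejects with probability at most $1/3$ when the marginal is $\lambda$. Classifiers may be randomized here.

**Corollary 2** (Supervised consequences).

1. *Let $\mathcal C$ be a class of $\{\pm1\}$-valued functions and $\mu$ a distribution that can be sampled. Consider an algorithm with output in $[0,2]$ whose mean, on any $n$ labeled points, is at least $\sup_{f\in\mathcal C}n^{-1}\sum_iy_if(x_i)$. Suppose that its mean is at most $\epsilon$ on points drawn from $\mu$ with independent fair labels. Then $\mathcal C$ is agnostically learnable under $\mu$, with excess error $C\epsilon$, from $C(n+\ell/\epsilon^2)$ labeled examples.*
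2. *An identity tester with accuracy $\epsilon$ yields a testable learner with accuracy $C\epsilon$.*

*Both reductions have polynomial overhead in time.*

For refuters that are sound on all inputs, the first assertion makes the loss in sample size linear instead of cubic. The second is a converse to Theorem 1.6 of Bun et al. (2026), which derives an identity tester from a testable learner.

## 6 Two Classes of Sets

We now locate the sample size at which ranking becomes possible in polynomial time, for two classes. The upper bounds are unconditional. The lower bounds use the following hypothesis, in which a random formula has independent uniform literals.

**(H)** For all $k\ge3$ and $\gamma\in(0,1)$, no randomized polynomial time algorithm refutes $k$-SAT with $\nu$ variables and $\lceil\nu^{k/2-\gamma}\rceil$ clauses. To refute means to answer "unsatisfiable" with probability at most $1/4$ on every satisfiable formula and at least $1/2$ on a random formula, for all large $\nu$.

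The exponent $k/2$ is that of the best known algorithms (Allen et al., 2015) and of sum-of-squares lower bounds (Kothari et al., 2017).

Consider first records with $k$ categorical attributes, so that $\mathcal X=\{1,\dots,q\}^k$ with $\pi$ uniform.

**Proposition 1** (Product sets). *Fix an even $k\ge4$ and put $Q=q^{k/2}$. Let $\mathcal G$ consist of the products $A_1\times\dots\times A_k$ of $\pi$-measure at most $1/L$.*

1. *In time polynomial in $n$, $q$ and $L$, C-Rank attains $\mathbb E\rho(\widehat s)\le C\sqrt{(Q\log(2Q)+\log n)/n}$ for every $F$.*
2. *Let $L=1$, $\epsilon\le c4^{-k}$ and $\gamma\in(0,1)$. Under (H), no polynomial time $\epsilon$-ranker uses $O(q^{k/2-\gamma})$ observations.*

For $L=1$ and unlimited time, $O(q)$ observations suffice by Remark 1, since $|\mathcal G|\le2^{kq}$. A histogram needs on the order of $q^k$. The polynomial time threshold $q^{k/2}$ parallels that of tensor completion (Barak and Moitra, 2016). A reduction with cubic loss would have given $q^{3k/2}$, which is worse than the histogram.

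**Proposition 2** (Boxes). *Let $\lambda$ be Lebesgue measure on $[0,1]^d$ and $\mathcal G$ the class of axis-parallel boxes.*

1. *For $\epsilon\le1/4$, there is an $\epsilon$-ranker with sample size and running time $(d/\epsilon)^{O(\log(1/\epsilon))}$.*
2. *Under (H), for every sufficiently small fixed $\epsilon$, no $\epsilon$-ranker that runs in time polynomial in $d$ uses $O(d^{\,c\log(1/\epsilon)})$ observations.*

Boxes have VC dimension $2d$, so the obstruction in the second assertion is purely computational. It applies to scoring functions of any form.

## 7 Conclusion

Up to additive errors in mass and volume, anomalies can be ranked efficiently against a class exactly when uniform noise can be efficiently certified against it. The two tasks need the same number of points, up to factors that depend only on the accuracy. An algorithm designed for the uniform distribution alone thus gives an MV curve guarantee for all distributions.

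The results have three limits. The converse is proved for $L=1$ and loses a factor $1/\epsilon$ in sample size. The running time of C-Rank is polynomial in $L$, so it does not efficiently give relative accuracy for exponentially small volumes. Finally, its polynomial overhead is large, and we have not tried to reduce it.

## A Proofs

### A.1 Proof of Theorem 1

The claims on running time are clear from the description. The number of observations requested in Stage 1 is binomial with mean at most $n$, so it exceeds $2n$ with probability at most $e^{-n/3}$. As $\rho\le1$, we may analyze the algorithm with an unlimited supply of observations.

Let $\mathbb E_i$ denote expectation given everything drawn before step 3 of round $i$. Put
$$
W=(W_1,\dots,W_N),\qquad \Sigma^*=\max_{\tau\in\mathcal T}\Sigma_N(\tau)\ge0,\qquad V=\sum_{i=1}^Nr_i^2 .
$$
We shall use that $e^z\le1+z+z^2$ for $|z|\le1$, that $\eta\le1/2$, and that $\eta^{-1}\log|\mathcal T|\le C\sqrt{n\log n}$.

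**Lemma 1** (Censoring). *For every bounded function $f$ determined before step 3 of round $i$,*
$$
\mathbb E_if(W_i)-\pi(f)=\mathbb E_i\bigl[r_i\,(f(U_i)-\pi(f))\bigr].
$$

*Proof.* We may assume $\pi(f)=0$. A fresh uniform point then contributes nothing, so $\mathbb E_if(W_i)=\mathbb E_i[(1-P_i)f(U_i)]$. Also $\mathbb E_i[(1-Y_i)f(U_i)]=0$, because $U_i$ is uniform given $Y_i=0$. Subtract the second identity from the first. ∎

**Lemma 2** (The censored sequence remains certifiable). *We have $\mathbb EV\le Cn$ and*
$$
n\,\mathbb E\bar\Phi(W)+\mathbb E\Sigma^*\le n\,\mathrm{val}(\Phi)+C\sqrt{n\log n}.
$$

*Proof.* Let $\Psi_i(w_1,\dots,w_i)=\mathbb E\bar\Phi(w_1,\dots,w_i,Z_{i+1},\dots,Z_N)$, and set
$$
\psi_i(x)=\Psi_i(W_{<i},x)-\Psi_{i-1}(W_{<i}).
$$
Then $\pi(\psi_i)=0$ and $\sum_i\psi_i(W_i)=\bar\Phi(W)-\mathrm{val}(\Phi)$.

Given the earlier rounds and $U_i$, the variable $\widehat\psi_i(U_i)$ is an average of $K$ independent terms in $[-2,2]$ with mean $\psi_i(U_i)$. Hence
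$$
\mathbb E|\widehat\psi_i(U_i)-\psi_i(U_i)|\le2K^{-1/2}=\frac1{nN}.
$$
Lemma 1, applied to $\psi_i$, now gives
$$
n\,\mathbb E\bar\Phi(W)\le n\,\mathrm{val}(\Phi)+1+\mathbb E\sum_ir_i\,n\widehat\psi_i(U_i).\tag{1}
$$

In round $i$, the quantity $\eta^{-1}\log\sum_\tau e^{\eta\Sigma_i(\tau)}$ increases by
$$
\eta^{-1}\log\sum_\tau a_i(\tau)e^{\eta r_i\tau(P_i)}\le r_i\sum_\tau a_i(\tau)\tau(P_i)+\eta r_i^2 .
$$
It starts at $\eta^{-1}\log|\mathcal T|$ and ends above $\Sigma^*$. Therefore
$$
\Sigma^*\le\eta^{-1}\log|\mathcal T|+\sum_ir_i\sum_\tau a_i(\tau)\tau(P_i)+\eta V.\tag{2}
$$

The sums over $i$ in (1) and (2) add up to $\sum_ir_iS_i(U_i,P_i)$. Every term of this sum is nonpositive. Indeed, since $S_i(U_i,\cdot)$ is continuous, one of three cases occurs:

- $S_i(U_i,P_i)=0$;
- $S_i(U_i,P_i)<0$ and $P_i=0$, so that $r_i\ge0$;
- $S_i(U_i,P_i)>0$ and $P_i=1$, so that $r_i\le0$.

Consequently
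$$
n\,\mathbb E\bar\Phi(W)+\mathbb E\Sigma^*\le n\,\mathrm{val}(\Phi)+1+\eta^{-1}\log|\mathcal T|+\eta\,\mathbb EV.\tag{3}
$$

Finally, $r_i^2\le Y_i+P_i=2Y_i-r_i$. Since $-1\in\mathcal T$, we have $-\sum_ir_i\le\Sigma^*$, so $\mathbb EV\le2n+\mathbb E\Sigma^*$. Insert this in (3), and use $\eta\le1/2$ and $0\le\Phi\le2$. This gives $\mathbb E\Sigma^*\le Cn$, hence $\mathbb EV\le Cn$. A second use of (3) concludes the proof. ∎

For $\theta\in[0,1]$ let $M_\theta(f)=(1-\theta)F(f)-\theta\lambda(f)$, a rescaled excess mass. With $\theta_j=j/m$, define
$$
R=\max_{0\le j\le m}\ \sup_{G\in\mathcal G}M_{\theta_j}(\mathbb 1_G-g_j).
$$
Taking $j=m$ and $G=\emptyset$ shows that $R\ge0$.

**Lemma 3** (All levels at once). $\mathbb E\min\{1,R\}\le2\,\mathrm{val}(\Phi)+C\sqrt{\log n/n}$.

*Proof.* For each $j$, choose a nonrandom $G_j\in\mathcal G$ that maximizes $M_{\theta_j}(\mathbb 1_G)$ to within $1/m$. Since $\mathbb E_i[f(U_i)(Y_i-\theta)]=M_\theta(f)/(L+1)$,
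$$
\frac N{L+1}M_{\theta_j}(\mathbb 1_{G_j}-g_j)=\sum_i\mathbb E_i\bigl[(\mathbb 1_{G_j}(U_i)-\phi_j(P_i))(Y_i-\theta_j)\bigr].\tag{4}
$$

For $b\in\{0,1\}$ and $p\in[0,1]$, we have $(b-\phi_j(p))(p-\theta_j)\le b/m$. Indeed, the left side is nonpositive unless $0<p-\theta_j<1/m$, and it is then at most $b(p-\theta_j)$. Write $Y_i-\theta_j=r_i+(P_i-\theta_j)$. The bracket in (4) is then at most
$$
r_i\bigl(\mathbb 1_{G_j}(U_i)-\pi(G_j)\bigr)+r_i\bigl(\pi(G_j)-\phi_j(P_i)\bigr)+\frac1m\mathbb 1_{G_j}(U_i).
$$
We apply Lemma 1 to the first term. In the second, $\pi(G_j)-\phi_j$ is a convex combination of two elements of $\mathcal T$. For the third, (A1) gives $\mathbb E_i\mathbb 1_{G_j}(U_i)\le2/(L+1)$. Thus (4) is at most
$$
\Bigl(\sum_i\mathbb E_i\mathbb 1_{G_j}(W_i)-n\lambda(G_j)\Bigr)+\max_{\tau}\sum_i\mathbb E_i[r_i\tau(P_i)]+\frac{2n}m .\tag{5}
$$

Let $\mathcal Z$ consist of the sequences $(\mathbb 1_{G_j}(W_i))_i$, the sequences $(r_i\tau(P_i))_i$ and the zero sequence. Set
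$$
\Xi=\max_{\zeta\in\mathcal Z}\sum_i(\mathbb E_i\zeta_i-\zeta_i)\ge0 .
$$
Then (5) is at most $nD(W)+\Sigma^*+2\Xi+2n/m$. As $N/(L+1)\ge n/2$ and $\min\{1,D\}\le\bar\Phi$, we obtain
$$
\min\{1,R\}\le2\bar\Phi(W)+\frac{2\Sigma^*+4\Xi}n+\frac5m .\tag{6}
$$

It remains to bound $\mathbb E\Xi$. We have $\mathbb E_i\mathbb 1_{G_j}(W_i)\le2/(L+1)+1/L\le3/L$. So every $\zeta\in\mathcal Z$ satisfies $|\zeta_i|\le1$ and $\mathbb E_i\zeta_i^2\le v_i$, where $v_i=3/L+\mathbb E_ir_i^2$. It follows that $\mathbb E_ie^{-\eta\zeta_i}\le\exp(-\eta\mathbb E_i\zeta_i+\eta^2v_i)$, and hence that
$$
\mathbb E\exp\Bigl(\eta\sum_i(\mathbb E_i\zeta_i-\zeta_i)-\eta^2\sum_iv_i\Bigr)\le1 .
$$
Summing over $\zeta$ and using Jensen's inequality gives
$$
\mathbb E\Xi\le\eta^{-1}\log|\mathcal Z|+\eta(3n+\mathbb EV)\le C\sqrt{n\log n}.
$$
Take expectations in (6) and apply Lemma 2. ∎

*End of the proof of Theorem 1.* Fix $G\in\mathcal G$, and let $\mathcal H$ be the convex hull of $g_0,\dots,g_m$. For $\theta\in[0,1]$ and $j=\lceil m\theta\rceil$, we have
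$$
M_\theta(g_j)\ge M_{\theta_j}(g_j),\qquad M_\theta(\mathbb 1_G)\le M_{\theta_j}(\mathbb 1_G)+2/m .
$$
Hence $\max_\theta\min_{h\in\mathcal H}M_\theta(\mathbb 1_G-h)\le R+2/m$. By von Neumann's minimax theorem, a single $h\in\mathcal H$ achieves this bound for all $\theta$. The choices $\theta=0$ and $\theta=1$ give
$$
F(h)\ge F(G)-R-2/m,\qquad\lambda(h)\le\lambda(G)+R+2/m .
$$

Let $\kappa$ be the largest of the numbers $|\widehat F(g_j)-F(g_j)|$ and $|\widehat\lambda(g_j)-\lambda(g_j)|$. It bounds the same deviations on all of $\mathcal H$, and Hoeffding's inequality gives $\mathbb E\kappa\le C\sqrt{\log n/n}$.

Because the $g_j$ are pointwise ordered, $h_v$ is pointwise nondecreasing in $v$. So each set $\{u<h_{l/m}(x)\}$ is a level set of $\widehat s$, with mass $F(h_{l/m})$ and volume $\lambda(h_{l/m})$. The concave function $\Gamma$ is maximal at its right endpoint, hence nondecreasing, and $\widehat F(h)\le\Gamma(\widehat\lambda(h))$. For $l=\lceil m\widehat\lambda(h)\rceil\le mL$ we therefore have
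$$
F(h_{l/m})\ge F(h)-2\kappa,\qquad\lambda(h_{l/m})\le\lambda(h)+2\kappa+1/m .
$$
As $G$ was arbitrary and $\rho\le1$, this shows that $\rho(\widehat s)\le\min\{1,R\}+2\kappa+3/m$. Lemma 3 completes the proof. ∎

### A.2 Proof of Theorem 2

Here $L=1$, so $D\le1$. We write $F_w$ for the empirical distribution of $w$.

*Assertion 1.* The discrepancy of a concatenation of blocks of size $n$ is at most the average of their discrepancies. Averaging $\Phi$ over blocks thus gives a certificate of the same value whose size is any multiple of $n$. Take the least multiple that is at least $\ell/\epsilon^2$, and apply Theorem 1 and Markov's inequality.

*Assertion 2.* Draw $C/\epsilon^2$ new observations. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, with probability at least $3/4$ all level sets have empirical mass within $\epsilon$ of their mass. Output the smallest level set $\Omega$ with empirical mass at least $\alpha-2\epsilon$.

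Suppose that this event holds and that $\rho\le\epsilon$, which has probability at least $1/2$. Then $F(\Omega)\ge\alpha-3\epsilon$. If $F(G)\ge\alpha$, some level set has mass at least $\alpha-\epsilon$ and volume at most $\lambda(G)+\epsilon$. That level set contains $\Omega$.

*Assertion 3.* Let $N$ be the stated size and $w\in\mathcal X^N$. For each multiple $\alpha$ of $\epsilon$ in $[0,1]$, run the learner $\lceil\log_2(1/\epsilon)\rceil$ times on independent samples from $F_w$. This gives at most $C\epsilon^{-2}$ randomized sets $\Omega$. With fresh uniform points $Z'_i$ and fresh uniform $u_i,u_i'\in[0,1]$, return
$$
\Phi=4\epsilon+\max_\Omega\Bigl(\frac1N\sum_{i=1}^N\bigl[\mathbb 1_\Omega(w_i,u_i)-\mathbb 1_\Omega(Z_i',u_i')\bigr]\Bigr)_+\in[0,2].
$$

Fix $G$, put $\Delta=F_w(G)-\lambda(G)$, and consider the largest grid value $\alpha\le F_w(G)$. With probability at least $1-\epsilon$, one of its runs gives $F_w(\Omega)-\lambda(\Omega)\ge\Delta-3\epsilon$. By Jensen's inequality in the fresh variables,
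$$
\bar\Phi(w)\ge4\epsilon+(1-\epsilon)(\Delta-3\epsilon)_+\ge\Delta .
$$
So $\Phi$ is a certificate.

Now let $w$ be uniform. Condition on the indices sampled in one run, on the corresponding points and on the coins of that run. At most $n$ terms of its sum have a sampled index. The others are independent, centered and in $[-1,1]$. The sub-Gaussian maximal inequality gives
$$
\mathrm{val}(\Phi)\le4\epsilon+n/N+C\sqrt{\ell/N}\le C\epsilon .
$$

*Assertion 4.* Let $N=\lceil Cn^2\ell\rceil$, and let $r(w)$ be the rejection probability of the test under $F_w$. Run the test $\lceil C\ell\rceil$ times on samples from $F_w$. Return $2\epsilon+1$ if a majority of the runs reject, and $2\epsilon$ otherwise.

If $D(w)\le\epsilon$, then $\bar\Phi(w)\ge D(w)$ trivially. If $D(w)>\epsilon$, then $r(w)\ge3/4$, so $\bar\Phi(w)\ge2\epsilon+1-\epsilon\ge D(w)$.

Let $w$ be uniform. The $n$ sampled points are independent and uniform unless an index repeats, so $\mathbb Er(w)\le1/4+n^2/N\le0.3$. Changing one coordinate of $w$ changes $r(w)$ by at most $n/N$. McDiarmid's inequality gives
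$$
\mathbb P(r(w)>0.4)\le\exp(-0.02N/n^2)\le\epsilon .
$$
When $r(w)\le0.4$, a majority rejects with probability at most $\epsilon$. The value is therefore at most $4\epsilon$.

*Assertion 5.* On $n$ observations from $F$, the mean of $\Phi$ is at least $\sup_G\{F(G)-\lambda(G)\}$. It is at most $\epsilon$ if $F=\lambda$. In both cases the variance is at most twice the mean. Average $C/\epsilon$ independent runs, and reject if the average exceeds $2\epsilon$. Chebyshev's inequality bounds both error probabilities. ∎

### A.3 Proof of Corollary 2

*Assertion 1.* Work on labeled points. Let $\lambda$ be the product of $\mu$ and a fair label, and let $\mathcal G$ consist of $\emptyset$ and the graphs of the functions of $\mathcal C$. The given algorithm is then an $\epsilon$-certificate, and Theorem 2 provides a $C\epsilon$-ranker.

A randomized set $\Omega$ defines a classifier: predict $y$ if it is the only label with $(x,y,u)\in\Omega$, and toss a coin otherwise. If $F$ has marginal $\mu$, the error of this classifier is $\frac12-F(\Omega)+\lambda(\Omega)$. So some level set has excess error at most $2\rho$. By the DKW inequality, $C/\epsilon^2$ further examples select one whose error is within $\epsilon$ of the best.

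*Assertion 2.* Theorem 2 turns the tester into a $C\epsilon$-ranker. Let the examples $(X,Y)$, with $Y\in\{0,1\}$, have marginal $P$, and put $b=\mathbb P(Y=1)$. Replace $X$ by a uniform point whenever $Y=0$. Call the resulting law $F$, and run the ranker on it. Every randomized set, used as a classifier, satisfies
$$
\mathrm{err}(\Omega)=b-2F(\Omega)+(3-2b)\lambda(\Omega)+\bigl(P(\Omega)-\lambda(\Omega)\bigr).\tag{7}
$$

Reject if the tester, amplified to error $1/100$, rejects $P$. Also reject if $C/\epsilon^2$ new examples and as many uniform points give some level set frequencies that differ by more than $\epsilon$. Otherwise output the level set of least empirical error on the new examples.

By the DKW inequality, the procedure rejects with probability at most $1/3$ when $P=\lambda$. For any $P$, with probability at least $2/3$, acceptance implies three facts: $\rho\le C\epsilon$; the empirical errors are $\epsilon$-accurate; and $|P-\lambda|\le2\epsilon$ on $\mathcal G$ and on all level sets. Then (7) bounds the excess error by $5\rho+6\epsilon$. ∎

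### A.4 Proofs of Propositions 1 and 2

*A certificate for product sets.* View a record as an entry of a $Q\times Q$ matrix, indexed by its first and last $k/2$ attributes. Let $A(w)$ be the matrix of counts of $w$, minus the constant matrix with entries $N/Q^2$. A member of $\mathcal G$ is a submatrix with at most $Q^2/L$ entries, so
$$
D(w)\le\frac{Q\,\|A(w)\|}{n\sqrt L}.
$$
The operator norm can be bounded from above within a factor $2$ in polynomial time. Truncating the resulting bound at $1$ gives a certificate.

For uniform $w$, the matrix $A(w)$ is a sum of $N$ independent centered matrices of norm at most $2$. Both $\|\mathbb EAA^\top\|$ and $\|\mathbb EA^\top A\|$ are at most $N/Q$. Under these conditions, the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) states that
$$
\mathbb E\|A\|\le\sqrt{2(N/Q)\log(2Q)}+\tfrac23\log(2Q).
$$
The value is thus at most $C\sqrt{Q\log(2Q)/n}$, and Theorem 1 applies.

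*A certificate for boxes.* We use truncated inclusion–exclusion, as in Even et al. (1998). Let $\ell=\log(1/\epsilon)$, and cut each axis into $b=\lceil2d/\epsilon\rceil$ equal cells. A box $G$ lies in a grid box of volume at most $\lambda(G)+\epsilon$.

Let $\sigma$ be the sum of the lengths of the complements of the sides of this grid box. If $\sigma>\ell+1$, replace sides by $[0,1]$ one at a time until $\ell<\sigma\le\ell+1$. The volume is then at most $e^{-\ell}=\epsilon$. In both cases we obtain a grid box $G'\supset G$ with $\lambda(G')\le\lambda(G)+\epsilon$ and $\sigma\le\ell+1$.

Let $k$ be the least even integer above $e^2(\ell+1)$. For $J\subset\{1,\dots,d\}$, let $E_J$ be the set of points whose coordinates in $J$ all fall outside the sides of $G'$. By the Bonferroni inequalities, $f=\sum_{|J|\le k}(-1)^{|J|}\mathbb 1_{E_J}$ satisfies $f\ge\mathbb 1_{G'}$ and
$$
\lambda(f)-\lambda(G')\le\sum_{|J|=k+1}\lambda(E_J)\le\frac{\sigma^{k+1}}{(k+1)!}\le\epsilon .
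$$
Let $T_J(w)$ be the total variation distance between the grid histogram of the coordinates $J$ of $w$ and the uniform histogram. It follows that
$$
D(w)\le2\epsilon+\sum_{|J|\le k}T_J(w).
$$
For uniform $w$, $\mathbb ET_J\le\sqrt{b^k/n}$. With $n=\lceil b^k(d+1)^{2k}/\epsilon^2\rceil$, the right side, truncated at $1$, is a $3\epsilon$-certificate. Apply Theorem 2 and rescale $\epsilon$.

*Lower bounds.* Fix a constant $\delta>0$. Suppose that a polynomial time randomized map from formulas to $[0,2]$ has mean at least $\delta$ on each satisfiable formula, and overall mean at most $\delta/10$ on a random formula. Estimate its mean on the given formula with error less than $\delta/4$, with probability at least $3/4$. Answer "unsatisfiable" if the estimate is below $3\delta/4$. By Markov's inequality, a random formula has mean at most $\delta/2$ with probability at least $4/5$. This procedure is therefore a refutation in the sense of (H).

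By Theorem 2, a polynomial time $\epsilon$-ranker with $n$ observations gives, for fixed $\epsilon$, a polynomial time $C\epsilon$-certificate of size $N=O(n)$. It remains to turn the first $N$ clauses of a formula into an input for this certificate.

For product sets, let $q=2\nu$ and identify $\{1,\dots,q\}$ with the literals. A clause is then a point of $\mathcal X$, and random clauses are uniform. Suppose that the formula has a satisfying assignment, with set of true literals $T$. The $2^k$ products with factors $T$ or $T^c$ partition $\mathcal X$, and each has volume $2^{-k}$. The product $(T^c)^k$ contains no clause. So another one, say $A_1\times\dots\times A_k$, contains a fraction at least
$$
\frac1{2^k-1}\ge2^{-k}+4^{-k}
$$
of the clauses. We may thus take $\delta=4^{-k}$. If $n=O(q^{k/2-\gamma})$, this contradicts (H) with $\gamma/2$ in place of $\gamma$.

For boxes, let $d=kq$ and arrange the coordinates in $k$ groups, each indexed by the literals. Call a coordinate *low* if it is less than $1/q$. Let $E$ be the set of points with exactly one low coordinate in each group, so that
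$$
\lambda(E)=(1-1/q)^{k(q-1)}\ge e^{-k}.
$$
The low coordinates of a point of $E$ encode a clause. Draw $N$ uniform points. Whenever the $i$-th falls in $E$, replace it by a uniform point of $E$ that encodes the $i$-th clause. A random formula then yields independent uniform points.

For a satisfiable formula, take $A_1,\dots,A_k$ as above. Let $G$ be the box of points that have, for each $a$, no low coordinate outside $A_a$ in group $a$. The expected frequency of $G$ exceeds $\lambda(G)$ by at least $4^{-k}\lambda(E)$, so we may take $\delta=(4e)^{-k}$.

Choose the largest $k$ with $C\epsilon\le(4e)^{-k}/10$. For small $\epsilon$, it is at least $3$ and of order $\log(1/\epsilon)$. Hypothesis (H) then excludes $n=O(d^{k/3})$. ∎
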